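# Multi-Level Approximate Rao-Blackwellised Particle Filters: Under Decay of Correlations, Tree-Depth Replaces Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate Rao-Blackwellised particle filter attaches a local particle filter to each of its particles. We iterate this construction along an elimination tree of the graph on which the $d$ components of the state interact. For models with bounded degree, bounded log-densities and exponentially decaying posterior correlations, we prove that a fixed number of particles per local filter suffices, whatever the number of levels, the dimension and the time horizon. With $N$ top-level particles, the error for a bounded function of $k$ components is $O((1+\log k)/\sqrt N)$, uniformly in dimension and time. The likelihood estimate is unbiased, with relative second moment at most $(1+C/N)^n$ at time $n$. The cost per time step is $N$ times an exponential of the tree-depth of the graph, and hence polynomial in $d$ on graphs of bounded treewidth. For likelihood estimation, no choice of elimination tree or particle numbers improves the worst-case order of this exponent. The constants are very large, so these are results about scaling.

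**Keywords:** Monte Carlo Method; Optimal Filtering; High-Dimensional Systems; Rao-Blackwellisation; Tree-Depth

## 1. INTRODUCTION

Let $\mathcal V$ be a set of $d$ sites, and let $X_n=(X_n^v)_{v\in\mathcal V}$ be a hidden Markov process with Polish component spaces and known initial state $x_0$. Given $X_{n-1}=x$, the components of $X_n$ are independent, with densities

$$X_n^v\sim f_n^v(\,\cdot\mid x^{B(v)}) \tag{1}$$

with respect to probability measures $\mu^v$. Here $B(v)$ is a set of sites containing $v$. The observations are conditionally independent, with

$$Y_n^v\sim g_n^v(\,\cdot\mid X_n^v). \tag{2}$$

We fix the observations and put $\psi_n^v=\log(f_n^vg_n^v)$, so that

$$p(x_{1:n},y_{1:n})=\exp\sum_{t\le n}\sum_v\psi_t^v(x_{t-1}^{B(v)},x_t^v). \tag{3}$$

We seek the filter $\pi_n$, the law of $X_n$ given $y_{1:n}$, and the likelihood $p(y_{1:n})$. The *interaction graph* $\mathcal G$ joins two sites if they lie in a common $B(v)$. We assume throughout that it is connected and that its degrees are at most $\Delta$, where $\Delta\ge2$.

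A standard particle filter generally needs exponentially many particles in $d$ [Bengtsson et al., 2008]. Following Chen et al. [2011], Johansen et al. [2012] split the state in two and gave each of $N$ particles for the first part a local filter of $M$ particles for the second. Their approximate Rao-Blackwellised particle filter (ARBPF) is consistent as $N\to\infty$ for every $M$. They asked why one should use such a hierarchy, suggested that more levels might help when the model factorises suitably, and argued that $M$ need not grow with time.

This suggestion leaves a quantitative question. With many levels, each one is driven by the noisy weights of those below it. Must $M$ grow with their number? Our main contribution is to show that, for bounded log-densities and under decay of correlations, it need not. The cost of the hierarchy is then governed by the tree-depth of $\mathcal G$, which is $O(\log d)$ on a chain. A lower bound shows that tree-depth is the right parameter for this family of algorithms.

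Beskos et al. [2017] called for particle filters that are consistent, have a fixed cost per time step, and are provably sub-exponential in $d$. The closest results are the following.

- Their space-time particle filter is stable at cost $O(Nd^2)$ per step for an i.i.d. model, and for a model whose successive states are linked through one coordinate.
- The block particle filter has dimension-free local error under weak interactions [Rebeschini and van Handel, 2015]. For fixed blocks it has a bias that does not vanish with $N$. The twisted version of Ning [2026] keeps the same expected likelihood estimate.
- The lagged filter of Ruzayqat et al. [2022] is also biased. It is analysed when all but a fixed number of coordinates are independent.
- Nested sequential Monte Carlo is consistent, but its asymptotic variance is in general exponential in $d$ [Naesseth et al., 2019].
- For the divide-and-conquer filter of Crucinio and Johansen [2024], the evidence on scaling is numerical.

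When every site interacts with its neighbours, none of these results gives a time-uniform $N^{-1/2}$ rate, or an unbiased likelihood of controlled variance, at sub-exponential cost. Theorem 1 gives both at polynomial cost on graphs of bounded treewidth, and its assumptions include the weak interaction regime of Rebeschini and van Handel. One can also exploit mixing by running Markov chain Monte Carlo on past states [Marthi et al., 2002]. The filter studied here only samples, weights and resamples, and it never revisits a state or an observation.

The ingredients of the algorithm are known. The ordering of sites is nested dissection [George, 1973]. Multiplying estimates over conditionally independent blocks is the idea behind AND/OR importance sampling [Gogate and Dechter, 2008] and product-form estimators [Kuntz et al., 2022]. Our proof uses the telescoping argument of Del Moral and Guionnet [2001] and, like Whiteley [2013], a multiplicative drift condition. The new step is Proposition 1, which controls one update of a hierarchy of arbitrary depth.

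## 2. THE MULTI-LEVEL APPROXIMATE RAO-BLACKWELLISED PARTICLE FILTER

### 2.1 Elimination Trees

An *elimination tree* is a rooted tree $T$ on $\mathcal V$ in which, of any two neighbours in $\mathcal G$, one is an ancestor of the other. Its height $h$ is the number of sites on a longest path from the root. The least possible height is the *tree-depth* $\mathrm{td}(\mathcal G)$.

The least height is attained by deleting a suitable site, making it the root, and recursing on the remaining connected components. Each component contains a neighbour of the deleted site, so every site then has at most $\Delta$ children.

Each $B(u)$ lies on a path from the root. We assign the potentials $\psi_t^u$ to the deepest site of $B(u)$. The potentials assigned to $v$ then involve only $v$ and its ancestors. Write $T_v$ for the subtree rooted at $v$. Given the paths of $v$ and its ancestors, the subtrees of the children of $v$ are independent under the posterior.

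### 2.2 The Algorithm

We resample once every $\tau$ time units, and call a block of $\tau$ consecutive times a *step*. The last step may be incomplete. When $t$ counts steps, $x_t^v$ denotes the values at site $v$ during step $t$, and $G_t^v$ is the exponential of the sum of the potentials assigned to $v$ during that step.

A *filter at $v$* consists of $m_v$ weighted particles, where $m_v=N$ at the root and $m_v=M$ elsewhere. Each particle holds a path for $v$ and its own filter at each child of $v$. Initially all paths are empty and all weights are equal.

> **Algorithm 1** Update of a filter at $v$ at step $t$, given the ancestors' paths
>
> For $j=1,\dots,m_v$, independently:
> - Draw an index from the current weights, and copy that particle together with its filters.
> - Extend its path by $X_t^{v,j}$, whose entries are independent draws from $\mu^v$.
> - For each child $c$, update the copied filter at $c$, adding this path to the ancestors' paths. Let $\ell^{c,j}$ be the value returned.
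> - Set $w^j=G_t^v\prod_c\ell^{c,j}$.
>
> Normalise the $w^j$ to obtain the weights $W_t^j$, and return $\ell=m_v^{-1}\sum_jw^j$.

With two sites and $\tau=1$ this is the ARBPF. Within a step, values and weights can be accumulated one time unit at a time. Only the latest values need to be stored.

A filter at $v$ represents the following probability measure on paths in $T_v$:

$$\xi_t=\sum_jW_t^j\,\delta_{X_{1:t}^{v,j}}\otimes\bigotimes_c\xi_t^{c,j}. \tag{4}$$

The children are updated independently, so induction on the height gives

$$\mathbb E[\ell\,\xi_{t+1}(\varphi)]=\int\xi_t(dx_{1:t})\int\varphi(x_{1:t+1})\prod_{u\in T_v}G_{t+1}^u\,\mu^u(dx_{t+1}^u), \tag{5}$$

conditionally on the current state of the filter.

Let $\hat\pi_n$ be the time-$n$ marginal of the root's measure, and let $\hat p(y_{1:n})$ be the product of the values returned by the root. One can sample from (4) by descending the tree. The number of particles, to which the cost per time unit is proportional, is at most

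$$N\min\{dM^{h-1},\ 2(\Delta M)^{h-1}\}$$

when each site has at most $\Delta$ children.

### 2.3 Main Results

For real $s\in[0,n]$, let $Q_s$ be the law on $x_{1:n}$ obtained by multiplying each $\psi_t^v$ in (3) by $\min\{1,(s-t+1)_+\}$ and normalising. Thus $Q_n$ is the posterior, and increasing $s$ switches on one time layer after another. The distance between coordinates $(t,v)$ and $(t',u)$ is $\max\{|t-t'|,\mathrm{dist}_{\mathcal G}(u,v)\}$. We make two assumptions, with constants $C_0\ge1$ and $\rho\in(0,1)$.

**(A1)** $|\psi_t^v|\le C_0$ for all $t$ and $v$.

**(A2)** We have $\sum_u\rho^{\mathrm{dist}(u,v)/2}\le C_0$ for every $v$. Moreover, let $x,x'$ be two assignments to any set of coordinates, differing only on a subset $\mathcal D$, and let $\varphi$ be a bounded function of the coordinates in a set $\mathcal I$. Then, for all $n$ and $s$,

$$|Q_s(\varphi\mid x)-Q_s(\varphi\mid x')|\le C_0\operatorname{osc}(\varphi)\sum_{i\in\mathcal I}\rho^{\mathrm{dist}(i,\mathcal D)}. \tag{6}$$

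Assumption (A2) is strong spatial mixing. On lattices, its first condition holds for every $\rho<1$ with a suitable $C_0$. Section 4.1 verifies both assumptions under weak interactions.

**Theorem 1.** *Assume (A1) and (A2), and let $T$ be an elimination tree with at most $\Delta$ children per site. There are integers $\tau$ and $M_0$, depending only on $(\Delta,C_0,\rho)$, with the following property. For each $M\ge M_0$ there is $C=C(\Delta,C_0,\rho,M)$ such that, for all $N,n\ge1$:*

*(a) for every bounded function $\varphi$ of the sites in a nonempty set $J\subseteq\mathcal V$,*

$$\|\hat\pi_n(\varphi)-\pi_n(\varphi)\|_2\le\frac{C(1+\log|J|)\operatorname{osc}(\varphi)}{\sqrt N};$$

*(b) $\hat p(y_{1:n})$ is unbiased, and*

$$\mathbb E\big[\hat p(y_{1:n})^2\big]\le(1+C/N)^n\,p(y_{1:n})^2 .$$

*One can take $\tau=1$ if $\rho\le\rho_0$, where $\rho_0>0$ depends only on $\Delta$.*

None of the constants depends on $d$, on $n$ or on the height of $T$. On a tree of least height, the cost per time unit is $N\exp O(\mathrm{td}(\mathcal G))$. The order of this exponent cannot be improved.

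**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c=c(\Delta,\varepsilon)>0$ with the following property. For any sets $B(v)$ as above, there is a binary model with $\varepsilon\le f\le1/\varepsilon$ and $1/2\le g\le3/2$ on which Algorithm 1 satisfies*

$$\mathbb P\big(\hat p(Y_{1:2})\le e^{-c\,\mathrm{td}(\mathcal G)}p(Y_{1:2})\big)\ge1-2e^{-c\,\mathrm{td}(\mathcal G)}$$

*whenever its total number of particles is at most $e^{c\,\mathrm{td}(\mathcal G)}$. This holds for every elimination tree, every $\tau$ and all site-dependent numbers $m_v\ge1$. The probability is over the data and the algorithm.*

## 3. STABILITY OF THE ALGORITHM

Since $M$ is fixed, some of the many local filters will be inaccurate at every step. We must show that their errors do not spread. We prove that, on a logarithmic scale, one update multiplies a suitable measure of error by at most a constant that depends only on $\Delta$. Forgetting over $\tau$ time units then outweighs this constant.

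### 3.1 Preliminaries

Fix $n$ and put $\bar n=\lceil n/\tau\rceil$. From now on $t$ counts steps. For a real *horizon* $r\in[0,\bar n]$ let $P_r=Q_{\min(\tau r,n)}$. Derivatives in $r$ are right derivatives, and are zero at $r=\bar n$.

Fix a site $v$ and complete paths, over all $\bar n$ steps, for its ancestors. Conditionally on these, the law of the paths in $T_v$ involves only the potentials assigned to sites in $T_v$. We still call this law $P_r$. Write $Z_r$ for its normalising constant, and $p_r(\cdot)$ for the density of any group of its coordinates. A superscript $c$ denotes the same objects for a child $c$, with the path of $v$ added to the ancestors' paths. For $r\ge t$ put

$$\zeta_{t,r}=\frac{p_r(x_{1:t})}{p_t(x_{1:t})},\qquad F_{t,r}=\partial_r\log p_r(x_{1:t}),\qquad\theta=\rho^{\tau/2},$$

where $x_{1:t}$ includes all sites of $T_v$.

**Lemma 1.** *There is $K_0=K_0(\Delta,C_0,\rho,\tau)$ such that*

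$$K_0^{-1}\le\frac{p_r(x_{1:t}^v)}{p_{t-1}(x_{1:t-1}^v)}\le K_0\qquad(r\ge t-1), \tag{7}$$

$$\Big|F_{t,r}-\sum_cF_{t,r}^c\Big|\le K_0\theta^{r-t}\qquad(r\ge t). \tag{8}$$

*Proof.* All derivatives vanish when $\tau r\ge n$. Otherwise let $s=\lfloor\tau r\rfloor+1$, and let $\Sigma=\tau\sum_u\psi_s^u$, where the sum is over the potentials assigned to $T_v$. For any set $\mathcal A$ of coordinates,

$$\partial_r\log p_r(x_{\mathcal A})=P_r(\Sigma\mid\mathcal A)-P_r(\Sigma).$$

By averaging in (6), conditioning on a further set $\mathcal D$ changes a conditional mean of $\psi_s^u$ by at most a constant times $\rho^{\mathrm{dist}((s,u),\mathcal D)}$.

Let $\mathcal A$ be the first $t$ steps of $T_v$, and let $\mathcal B$ be the whole path of $v$. The distance from $(s,u)$ to $\mathcal A$ is at least $\tau(r-t)_+$, and its distance to $\mathcal B$ is at least $\mathrm{dist}(u,v)$. Conditioning on $\mathcal A\cap\mathcal B$ therefore changes the mean of $\psi_s^u$ by $O(\rho^{\mathrm{dist}(u,v)/2}\theta^{(r-t)_+})$. Sum over $u$ and integrate from $r=t-1$, where the ratio in (7) equals one. This gives (7).

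The difference in (8) equals

$$P_r(\Sigma\mid\mathcal A)-P_r(\Sigma)-P_r(\Sigma\mid\mathcal A\cup\mathcal B)+P_r(\Sigma\mid\mathcal B).$$

Pairing the four terms in the two possible ways shows that the contribution of $\psi_s^u$ is both $O(\rho^{\mathrm{dist}(u,v)})$ and $O(\theta^{2(r-t)})$. Take the geometric mean of these bounds and sum over $u$. ∎

### 3.2 Errors in a Cascade

We first study one update in an abstract form. Fix $K\ge1$. A *cascade* is defined recursively, with finite height. It has a random *type* $\omega$, which determines a number $b\in[1/K,K]$ and at most $\Delta$ child cascades.

A *draw* samples $\omega$, then samples independent outputs $(R_c,S_c)$ of the children, and forms

$$R^\circ=b\prod_cR_c,\qquad S^\circ=\delta+\sum_cS_c .$$

Here $|\delta|\le K$, and $\delta$ may depend on everything in the draw. The *output* $(R,S)$ of the cascade is obtained from $M$ independent draws:

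$$R=\frac1M\sum_jR_j^\circ,\qquad RS=\frac1M\sum_jR_j^\circ S_j^\circ .$$

For a parameter $\lambda$, define

$$H=\mathbb ER,\qquad D=|\log H|+\frac{|\mathbb E[RS]|}H,\qquad V=e^{\lambda D}+\frac1M\,\mathbb E_\omega\prod_cV_c, \tag{9}$$

and assume that $V$ is finite. Put $\gamma=\lambda^{-1}\log(MV)$.

**Proposition 1.** *There is $A=A(\Delta)\ge1$ such that, with $\lambda=32A\Delta$ and $M\ge M_1(\Delta,K)$, every cascade satisfies*

$$\|R\|_6,\quad\|1/R\|_6,\quad\|Re^{S}\|_2,\quad\|Re^{-S}\|_2\ \le\ e^{A\gamma}.$$

Thus $|S|$ is at most linear in $\gamma$, up to an exponential tail. Second moment estimates alone give a bound exponential in $\gamma$, which would be too weak.

*Proof.* Set

$$A_1=13\Delta+28,\qquad A_2=A_1+7+(2\Delta+3)(3\Delta+4),\qquad A=4A_2+6 .$$

Put $L=\log M$ and $\kappa=L/\lambda$. In this proof, a factor $C$ is a constant depending only on $\Delta$ and $K$. We take $M$ so large that each such constant is at most $\kappa$.

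Write $\gamma^\circ=\sum_c\gamma_c$. By (9),

$$\gamma\ge D+\kappa,\qquad\|e^{\gamma^\circ}\|_\lambda\le e^{\gamma+\Delta\kappa}. \tag{10}$$

In particular, $\gamma^\circ\le\gamma+(\Delta+1)\kappa$ with probability at least $1/2$.

Let $\bar X$ be the mean of $M$ independent copies of $X$, and let $2\le p\le\lambda$. The Marcinkiewicz–Zygmund inequality gives $\|\bar X-\mathbb EX\|_p\le CM^{-1/2}\|X\|_p$. Hence, for any event $\mathcal E$,

$$\|1_{\mathcal E}\bar X\|_p\le\big(\mathbb P(\mathcal E)^{1/p}+CM^{-1/2}\big)\|X\|_p. \tag{11}$$

Each of the following four parts is an induction on the height. Empty sums and products cover the base cases.

**Part 1: upper moments.** We claim that $\|R\|_\lambda$ and $\|RS\|_\lambda$ are at most $e^\gamma$.

By induction and (10), $R^\circ$ and $R^\circ S^\circ$ have $L^\lambda$ norm at most $Ce^{\gamma+\Delta\kappa}$. So $R$ and $RS$ are within $M^{-1/4}e^\gamma$ of their means in $L^\lambda$. Those means are at most $e^D\le e^{\gamma-\kappa}$ in absolute value. This proves the claim. Since $H\ge e^{\kappa-\gamma}$, it also gives

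$$\operatorname{Var}(R)\le e^{4\gamma-L/2}H^2. \tag{12}$$

**Part 2: lower tail.** We first show that

$$\mathbb P(R\ge e^{-\gamma-3u})\ge\tfrac18e^{u-4\gamma}\qquad(0\le u\le4\gamma). \tag{13}$$

For $u\le L/2$, this follows from (12), the Paley–Zygmund inequality and $H/2\ge e^{-\gamma}$.

Let $u>L/2$, and consider a type with $\gamma^\circ\le\gamma+(\Delta+1)\kappa$. Choose $u_c\in[0,4\gamma_c]$ with sum $\min(u-L/2,4\gamma^\circ)$, and apply (13) to the children. With conditional probability at least

$$8^{-\Delta}e^{u-4\gamma-L/2-4(\Delta+1)\kappa}\ge2M^{-1}e^{u-4\gamma},$$

we have

$$R^\circ\ge K^{-1}e^{-\gamma^\circ-3u+3L/2}\ge Me^{-\gamma-3u}.$$

Such types have probability at least $1/2$. So at least one of the $M$ draws satisfies the last inequality with probability at least $1-\exp(-e^{u-4\gamma})\ge\frac12e^{u-4\gamma}$. This proves (13).

Now apply (13) to the children with $u_c=4\gamma_c$. Since $\gamma\ge\kappa$, we obtain

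$$\mathbb P(R^\circ\ge z_0)\ge c_0,\qquad\text{where }z_0=e^{-(A_1-1)\gamma},\quad c_0=8^{-\Delta}/2. \tag{14}$$

By Hoeffding's inequality, $R\ge c_0z_0/2\ge2e^{-A_1\gamma}$ outside an event of probability $M^{-3}$. On that event, bound $1/R$ by the mean of the $1/R_j^\circ$ and use (11). If $\|1/R_c\|_6\le e^{A_1\gamma_c}$ for the children, then (10) gives

$$\|1/R\|_6\le\tfrac12e^{A_1\gamma}+CM^{-1/2}e^{A_1(\gamma+\Delta\kappa)}\le e^{A_1\gamma}.$$

**Part 3: the bias caused by discarding large draws.** Let $\sigma=(3\Delta+4)\kappa$. Attach a random variable to each output and each draw by the recursion

$$\Gamma=\max\{3\gamma,\ \log R,\ \max_j\Gamma_j^\circ-\sigma\},\qquad\Gamma^\circ=\sum_c\Gamma_c .$$

We claim that $\|e^\Gamma\|_{\lambda/3}\le3e^{3\gamma}$. If this holds for the children, then (10) gives

$$\|e^{\Gamma^\circ}\|_{\lambda/3}\le3^\Delta e^{3\gamma+3\Delta\kappa}\le e^{3\gamma+\sigma-3\kappa}. \tag{15}$$

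Taking the maximum over $j$ costs a factor $M^{3/\lambda}=e^{3\kappa}$. With Part 1, this proves the claim.

Let $\chi(x)=\min\{1,(2-x)_+\}$, and for $s>0$ put

$$\Phi(s)=\Gamma+(\log s+\Gamma+2\sigma)_+,\qquad\Phi^\circ(s)=K+\Gamma^\circ+\big(\log s+\Gamma^\circ+(2\Delta+1)\sigma\big)_+ .$$

We prove that, for all $s>0$ and $x\ge0$,

$$\mathbb E[RS\,\chi(x+sR)]\le\mathbb E[R\,\Phi(s)\,1\{x+sR\le3\}], \tag{16}$$

$$\mathbb E[R^\circ S^\circ\chi(x+sR^\circ)]\le\mathbb E[R^\circ\Phi^\circ(s)\,1\{x+sR^\circ\le3\}]. \tag{17}$$

*Proof of (17), given (16) for the children.* The term $\delta$ in $S^\circ$ is covered by the term $K$ in $\Phi^\circ$. For the term $S_c$, condition on the type and on the other children, and apply (16) with $s_c=sb\prod_{c'\ne c}R_{c'}$.

It remains to bound $\sum_c\Phi_c(s_c)$ on the event $sR^\circ\le3$. Let $\mathcal C$ be the set of children for which the positive part in $\Phi_c(s_c)$ is nonzero. If $\mathcal C$ is empty, the sum equals $\Gamma^\circ$. Otherwise, since $s_cR_c=sR^\circ$,

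$$\begin{aligned}\sum_{c\in\mathcal C}\log s_c&=(|\mathcal C|-1)\log(sR^\circ)+\log(sb)+\sum_{c\notin\mathcal C}\log R_c\\&\le\log s+\sigma+\sum_{c\notin\mathcal C}\Gamma_c .\end{aligned}$$

In both cases $K+\sum_c\Phi_c(s_c)\le\Phi^\circ(s)$, which gives (17).

*Proof of (16) when $s\le e^{-3\gamma}$.* The left side vanishes if $x\ge2$, so let $x<2$. As $\chi$ is 1-Lipschitz, Part 1 bounds the left side by

$$HD+s\,\mathbb E[R^2|S|]\le HD+e^{-\gamma}\le H\gamma .$$

The right side is at least

$$3\gamma\,\mathbb E[R1\{sR\le1\}]\ge3\gamma(H-s\,\mathbb ER^2)\ge3\gamma H/2 .$$

*Proof of (16) when $s>e^{-3\gamma}$.* By symmetry, the left side equals $\mathbb E[R_1^\circ S_1^\circ\chi(x+sR)]$. Condition on the other draws and apply (17) with $s/M$. We have $\log s+\Gamma>0$ and $(2\Delta+2)\sigma\le L$, so

$$\Phi_1^\circ(s/M)\le K+\Gamma+\sigma+\big(\log s+\Gamma+(2\Delta+2)\sigma-L\big)_+\le\Phi(s).$$

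Since $\Phi(s)$ is symmetric in the draws, (16) follows.

We use (17) in the following form. Let $z\ge z_0$, and suppose that $m=\mathbb E\min(R^\circ,3z)$ is at least $z/M$. By (15), $\mathbb E(\Gamma^\circ-3\gamma-\sigma)_+\le e^{-\lambda\kappa}=1/M$. Taking $x=0$ and $s=1/z$ in (17) gives

$$\mathbb E[R^\circ S^\circ\chi(R^\circ/z)]\le\big(K+(A_1+6)\gamma+(2\Delta+3)\sigma\big)m+6z/M\le A_2\gamma m. \tag{18}$$

**Part 4: exponential moments.** Replacing $\delta$ by $-\delta$ throughout changes the sign of $S$ and leaves $\gamma$ unchanged. So it suffices to bound $\Psi=Re^S$, assuming the proposition for the children. Put $\Psi^\circ=R^\circ e^{S^\circ}$. By (10),

$$\|\Psi^\circ\|_2\le Ce^{A(\gamma+\Delta\kappa)}. \tag{19}$$

The same bound holds for $R^\circ e^{-S^\circ}$ and for $1/R^\circ$. Thus $\mathbb Ee^{|S^\circ|}\le e^{C\gamma}$, and so $\|S^\circ\|_2\le C\gamma$.

Choose $z$ with $\mathbb P(R^\circ>z)\le M^{-1/4}\le\mathbb P(R^\circ\ge z)$. Then $z\ge z_0$ by (14), and $m\ge zM^{-1/4}$. Let $\mathcal J=\{j:R_j^\circ>z\}$ and $\chi_j=\chi(R_j^\circ/z)$. Outside an event $\mathcal E$ of probability $CM^{-1/2}$, we have

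$$|\mathcal J|\le2M^{3/4},\qquad R\ge m/2,\qquad\frac1M\sum_jR_j^\circ S_j^\circ\chi_j\le(A_2+1)\gamma m. \tag{20}$$

All three statements follow from Chebyshev's inequality. For the second, apply it to the mean of the $\min(R_j^\circ,3z)$, whose variance is at most $3zm/M$. For the third, use (18) and the variance bound $Cz^2\gamma^2/M$.

Let $q_j=R_j^\circ/(MR)$, so that $S=\sum_jq_jS_j^\circ$. Let $\Xi^2$ be the mean of the $(\Psi_j^\circ)^2$. Under (20) there are two cases.

*Case 1: $\sum_{j\in\mathcal J}q_j\ge1/2$.* The weights are then concentrated:

$$\sum_jq_j\log(Mq_j)\ge\tfrac12\log(M/|\mathcal J|)-\log2\ge L/8-\tfrac32\log2 .$$

We have $\Psi=\prod_j\big(\Psi_j^\circ/(Mq_j)\big)^{q_j}$. The inequality between weighted geometric and arithmetic means gives

$$\Psi^2\le\Xi^2\exp\Big(-\sum_jq_j\log(Mq_j)\Big),$$

and so $\Psi\le2M^{-1/16}\Xi$.

*Case 2: $\sum_{j\in\mathcal J}q_j<1/2$.* Then $\sum_jq_j\chi_j\ge1/2$. By (20), the average of the $S_j^\circ$ with weights proportional to $q_j\chi_j$ is at most $4(A_2+1)\gamma$. The remaining weights $q_j(1-\chi_j)$ are supported on $\mathcal J$. By the Jensen and Cauchy–Schwarz inequalities,

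$$\Psi\le Re^{4(A_2+1)\gamma}+\frac1M\sum_{j\in\mathcal J}\Psi_j^\circ\le Re^{4(A_2+1)\gamma}+2M^{-1/8}\Xi .$$

On $\mathcal E$, Jensen's inequality bounds $\Psi$ by the mean of the $\Psi_j^\circ$, and we use (11). Now $\|\Xi\|_2=\|\Psi^\circ\|_2$ and $e^{A\Delta\kappa}=M^{1/32}$. Combining the cases with Part 1 and (19),

$$\|\Psi\|_2\le e^{(A-1)\gamma}+CM^{-1/32}e^{A\gamma}\le e^{A\gamma}. \qquad∎$$

### 3.3 Stability of the Local Filters

Let $\tau$ be the least positive integer with $12\lambda\theta\le1$. Thus $\tau=1$ if $\rho\le\rho_0=(12\lambda)^{-2}$. Put

$$K=\max(K_0^3,K_0/\theta),\qquad\alpha=A/\lambda=1/(32\Delta).$$

Consider a filter at $v$ after $t<\bar n$ steps, with complete paths for its ancestors fixed. Expectations in this subsection are conditional on its current state. Its error at horizon $r\ge t$ is

$$e_t(r)=\log\xi_t(\zeta_{t,r}),$$

which would vanish for the exact conditional filter. We have $e_t(t)=0$ and $e_t'(r)=\xi_t(\zeta_{t,r}F_{t,r})/\xi_t(\zeta_{t,r})$.

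**An update as a cascade.** For $r\ge t+1$, define the random measure

$$\Lambda=\ell\,\frac{Z_t}{Z_{t+1}}\,\zeta_{t+1,r}\,\xi_{t+1}.$$

Equation (5) gives

$$\mathbb E\Lambda(\varphi)=\xi_t\big(\zeta_{t,r}\,P_r(\varphi\mid x_{1:t})\big). \tag{21}$$

In particular, $\mathbb E\Lambda(1)=e^{e_t(r)}$ and $\mathbb E\Lambda(F_{t+1,r})=e^{e_t(r)}e_t'(r)$.

Let a *type* $\omega$ consist of three things:

- an index drawn from the current weights, which selects a path $x_{1:t}^v$ and filters at the children;
- a value $x_{t+1}^v$ drawn from $\mu^v$;
- a *continuation* $x_{t+2:\bar n}^v$ drawn from $P_{\bar n}(\cdot\mid x_{1:t+1}^v)$.

The algorithm samples the first two. The continuation is used only in the proof. The law of $\omega$ does not depend on $r$.

Let $k=\min(\bar n,\lfloor r\rfloor+1)$. Conditional independence of the children's subtrees gives

$$\frac{p_r(x_{1:t+1})}{p_t(x_{1:t})}=\int\frac{p_r(x_{1:k}^v)}{p_t(x_{1:t}^v)}\prod_c\frac{p_r^c(x_{1:t+1})}{p_t^c(x_{1:t})}\,\mu^v(dx_{t+2:k}^v).$$

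The left side equals $(Z_t/Z_{t+1})\,\zeta_{t+1,r}\prod_{u\in T_v}G_{t+1}^u$. It follows that $\Lambda$ is the mean of $m_v$ independent copies of

$$\Lambda^\circ=\mathbb E_{\rm cont}\Big[b\,\delta_{x_{1:t+1}^v}\otimes\bigotimes_c\Lambda^c\Big],\qquad b=\frac{p_r(x_{1:k}^v)}{p_{\bar n}(x_{1:k}^v)}\cdot\frac{p_{\bar n}(x_{1:t+1}^v)}{p_t(x_{1:t}^v)}, \tag{22}$$

where $\mathbb E_{\rm cont}$ integrates over the continuation only. By (7), $b\in[1/K,K]$.

Now sample the continuation in (22) instead of integrating it, independently for every particle at every level. This yields a measure $\tilde\Lambda$ whose conditional mean, given the variables generated by the algorithm, is $\Lambda$. For a local filter, the pair

$$R=\tilde\Lambda(1),\qquad S=\theta^{t-r}\,\tilde\Lambda(F_{t+1,r})/R$$

is the output of a cascade. Indeed, $\delta$ is an average of $\theta^{t-r}(F_{t+1,r}-\sum_cF_{t+1,r}^c)$, so $|\delta|\le K$ by (8).

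By (21), the quantities (9) for this cascade are

$$\begin{gathered}D_t(r)=|e_t(r)|+\theta^{t-r}|e_t'(r)|,\qquad V_t(r)=e^{\lambda D_t(r)}+M^{-1}U_t(r),\\U_t(r)=\mathbb E_\omega\prod_cV_t^c(r).\end{gathered} \tag{23}$$

We use (23) as a definition for all $r\ge t$, and also define $U_t$ in this way at the root. These quantities are finite by (A1), and $U_t,V_t\ge1$.

The functions $R^{\pm6}$ and $(Re^{\pm S})^2$ are convex in the pair $(R,RS)$. So Proposition 1 also holds with $\Lambda$ in place of $\tilde\Lambda$. Note that $e^{A\gamma}=(MV_t(r))^\alpha$. Writing $S(r)=\theta^{t-r}e_{t+1}'(r)$, the Cauchy–Schwarz inequality gives

$$\mathbb Ee^{|S(r)|}\le2(MV_t(r))^{2\alpha}\le(MV_t(r))^{3\alpha}. \tag{24}$$

Applying Proposition 1 to the children gives, at any site including the root,

$$\|\Lambda^\circ(1)^{\pm1}\|_6\le KM^{\Delta\alpha}U_t(r)^\alpha. \tag{25}$$

**The drift inequality.** Let $t+1<\bar n$ and $r\ge t+1$. Let $\nu$ be a probability measure on $[t+1,r]$ that dominates $\frac12(\delta_r+\theta^{r'-t-1}dr')$. It exists because $\theta\le1/e$. Define the geometric means

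$$\bar V_t=\exp\int\log V_t\,d\nu,\qquad\bar U_t=\exp\int\log U_t\,d\nu .$$

Write $U_{t+1}(r)=\sum_jW_{t+1}^jO_j$, where $O_j$ is the mean of $\prod_cV_{t+1}^c(r)$ over types with index $j$. The $O_j$ are identically distributed.

**Lemma 2.** *If $M\ge M_0(\Delta,K)$, then at every site*

$$\|O_j\|_6\le K_0^22^\Delta M^{\Delta\alpha}\,\bar U_t^{\alpha}, \tag{26}$$

*and at every site other than the root*

$$\|V_{t+1}(r)\|_6\le2(M\bar V_t)^\alpha. \tag{27}$$

*Proof.* We argue by induction from the leaves. In $O_j$, the future $x_{t+2:\bar n}^v$ has density $p_{\bar n}(x_{1:t+1}^v)/p_{\bar n}(x_{1:t+2}^v)$ relative to the law of a continuation. By (7), this density is at most $K_0^2$. Given the type, the children are updated independently. Jensen's inequality and (27) for the children therefore give

$$\|O_j\|_6\le K_0^22^\Delta M^{\Delta\alpha}\Big(\mathbb E_\omega\prod_c\bar V_t^c\Big)^{\alpha}.$$

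The law of $\omega$ does not depend on the horizon, so Hölder's inequality bounds the last expectation by $\bar U_t$. This proves (26).

Since $e_{t+1}(t+1)=0$ and $e_{t+1}'(r')=\theta^{r'-t}S(r')$, we have

$$D_{t+1}(r)\le2\theta\int|S(r')|\,\nu(dr').$$

Using $12\lambda\theta\le1$, Hölder's inequality and (24),

$$\mathbb Ee^{6\lambda D_{t+1}(r)}\le\exp\int\log\mathbb Ee^{|S(r')|}\,\nu(dr')\le(M\bar V_t)^{3\alpha}.$$

Finally, $U_{t+1}(r)\le\max_jO_j$ and $\bar U_t\le M\bar V_t$. For large $M$, (26) therefore gives

$$\|M^{-1}U_{t+1}(r)\|_6\le K_0^22^\Delta M^{-5/6+1/32}(M\bar V_t)^\alpha\le(M\bar V_t)^\alpha .$$

Adding the two bounds proves (27). ∎

### 3.4 The Top Level

We now prove Theorem 1. All quantities refer to the root, and $C$ depends only on $(\Delta,C_0,\rho,M)$. A subscript $t$ on a norm or an expectation denotes conditioning on the first $t$ steps.

At $t=0$ all errors vanish. So $V_0\le2$ for every local filter, by induction on the height, and $U_0\le2^\Delta$.

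The weights $W_{t+1}^j$ are proportional to $w_j=\Lambda_j^\circ(1)$ at horizon $t+1$. Hence

$$U_{t+1}(r)\le\Big(\frac1N\sum_jw_jO_j\Big)\Big(\frac1N\sum_j\frac1{w_j}\Big).$$

Hölder's inequality, (25) and (26) give

$$\|U_{t+1}(r)\|_{2,t}\le C\,U_t(t+1)^{2\alpha}\,\bar U_t^{\alpha}. \tag{28}$$

So $u_t=\sup_r\mathbb EU_t(r)$ satisfies $u_{t+1}\le Cu_t^{1/2}$. Consequently $u_t\le C$ for all $t<\bar n$ and all $N$.

**Filtering error.** Take $r=\bar n$, and put

$$\varphi_t=P_{\bar n}(\varphi\mid x_{1:t}),\qquad a_t=\frac{\xi_t(\zeta_{t,\bar n}\varphi_t)}{\xi_t(\zeta_{t,\bar n})}.$$

Then $a_0=\pi_n(\varphi)$, $a_{\bar n}=\hat\pi_n(\varphi)$ and

$$a_{t+1}-a_t=\Lambda(\varphi_{t+1}-a_t)/\Lambda(1).$$

By (21), the numerator is the mean of $N$ conditionally independent centred terms. Each is bounded by $\operatorname{osc}(\varphi_{t+1})\Lambda_j^\circ(1)$. Also $1/\Lambda(1)$ is at most the mean of the $1/\Lambda_j^\circ(1)$. Bounding both factors in $L^4$, by the Marcinkiewicz–Zygmund inequality and (25), we obtain

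$$\|a_{t+1}-a_t\|_{2,t}\le CN^{-1/2}\operatorname{osc}(\varphi_{t+1})\,U_t(\bar n)^{2\alpha}.$$

By (6), $\operatorname{osc}(\varphi_t)\le\operatorname{osc}(\varphi)\min\{1,C_0|J|\rho^{n-\tau t}\}$. These bounds sum over $t$ to at most $C(1+\log|J|)\operatorname{osc}(\varphi)$. Since $u_t\le C$, part (a) follows.

**Likelihood.** Let $\hat p_t$ be the product of the first $t$ values returned by the root, and put

$$\Pi_t=\hat p_t\,\xi_t(\zeta_{t,\bar n})/Z_t .$$

Then $\Pi_0=1$ and $\Pi_{\bar n}=\hat p(y_{1:n})/p(y_{1:n})$. By (21), the ratio $\eta=\Pi_{t+1}/\Pi_t$ equals $\Lambda(1)/\mathbb E_t\Lambda(1)$. So $\Pi_t$ is a martingale and the estimate is unbiased.

As $1/\mathbb E_t\Lambda(1)\le\mathbb E_t[1/\Lambda^\circ(1)]$, (25) gives

$$\mathbb E_t\eta^2\le1+\frac CN\,U_t(\bar n)^{4\alpha},\qquad\|\eta\|_{4,t}\le C\,U_t(\bar n)^{2\alpha}. \tag{29}$$

With (28), this yields

$$\mathbb E_t[\eta^2U_{t+1}(r)]\le C\,U_t(\bar n)^{4\alpha}\,U_t(t+1)^{2\alpha}\,\bar U_t^\alpha .$$

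Let $\beta_t=\sup_r\mathbb E[\Pi_t^2U_t(r)]/\mathbb E\Pi_t^2$. Apply Hölder's inequality under the law tilted by $\Pi_t^2$, and use $\mathbb E\Pi_{t+1}^2\ge\mathbb E\Pi_t^2$. This gives $\beta_{t+1}\le C\beta_t^{7\alpha}\le C\beta_t^{1/2}$, so $\beta_t\le C$. The first bound in (29) now gives $\mathbb E\Pi_{t+1}^2\le(1+C/N)\,\mathbb E\Pi_t^2$, which proves (b). ∎

## 4. EXTENSIONS AND VARIATIONS

### 4.1 Weak Interactions

The following conditions have the form used by Rebeschini and van Handel [2015], with a different threshold.

**Proposition 2.** *There is $\varepsilon_0(\Delta)<1$ with the following property. Suppose that $\varepsilon\le f_t^v\le1/\varepsilon$ with $\varepsilon\ge\varepsilon_0$, and that $\varepsilon'\le g_t^v\le1/\varepsilon'$ for some $\varepsilon'>0$. Then Theorem 1 holds with $\tau=1$, and its constants depend only on $\Delta$, $\varepsilon'$ and $M$.*

*Proof.* We use Dobrushin's comparison theorem [Georgii, 2011, Theorem 8.20], which concerns two laws on a finite product space. Suppose that, under the first law, changing coordinate $j$ changes the conditional law of coordinate $i$ by at most $\mathsf C_{ij}$ in total variation, and that the row sums of $\mathsf C$ are less than one. Suppose also that the conditional laws of coordinate $j$ under the two laws differ by at most $\mathsf b_j$. Then the two means of a function $\varphi$ of the coordinates in $\mathcal I$ differ by at most

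$$\operatorname{osc}(\varphi)\sum_{i\in\mathcal I}\sum_{k\ge0}(\mathsf C^k\mathsf b)_i .$$

Each coordinate occurs in at most $\Delta+2$ transition factors. Under any $Q_s$, its conditional law therefore dominates $\varepsilon^{2\Delta+4}$ times a probability measure that does not depend on the other coordinates. So $\mathsf C_{ij}\le1-\varepsilon^{2\Delta+4}$. Moreover $\mathsf C_{ij}=0$ unless $j$ is among the at most $3(\Delta+1)$ coordinates adjacent to $i$.

Put $\rho=\min\{\rho_0,1/(4\Delta^2)\}$, and choose $\varepsilon_0$ with $3(\Delta+1)(1-\varepsilon_0^{2\Delta+4})\le\rho$. For the two laws in (6), we have $\mathsf b_j\le\rho$, and $\mathsf b_j=0$ unless $j$ is adjacent to $\mathcal D$. This proves (6) with constant $1/(1-\rho)$. Finally, $\sum_u\rho^{\mathrm{dist}(u,v)/2}\le\sum_k(\Delta\rho^{1/2})^k\le2$, and (A1) is immediate. ∎

### 4.2 Other Trees, Particle Numbers and Proposals

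*Proof of Theorem 2.* Let states and observations take the values $\pm1$, with uniform reference measures. Put $f_1=g_1=1$, so that $X_1$ is uniform and $Y_1$ is uninformative. Let $\bar x^v$ be the average of $x$ over $B(v)$, and put

$$f_2^v(z\mid x)=1+(1-\varepsilon)z\bar x^v,\qquad g_2^v(y\mid z)=1+yz/2 .$$

Then $\mathbb EY_2^v=0$ and $\mathbb E[X_1^vY_2^v]\ge2\epsilon_1$, where $\epsilon_1=(1-\varepsilon)/(4\Delta+4)$.

Let $\mathcal S$ be a longest path from the root, with $h\ge\mathrm{td}(\mathcal G)$ sites. Define

$$\mathcal H=\Big\{x:\sum_{v\in\mathcal S}x^vY_2^v\ge\epsilon_1h\Big\}.$$

For fixed $x$, and also for $x=X_1$, this sum is a function of at most $(\Delta+2)h$ independent variables: components of $X_1$, and one noise variable for each $v\in\mathcal S$. Changing one variable changes the sum by at most $2(\Delta+1)$. By McDiarmid's inequality, there is $c=c(\Delta,\varepsilon)>0$ such that

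$$\mathbb P(X_1\notin\mathcal H)\le e^{-2ch},\qquad\mathbb P(x\in\mathcal H)\le e^{-2ch}\quad\text{for each fixed }x .$$

Let $\hat\mu$ be the root's measure at time 1, multiplied by $\hat p(Y_1)$. It is independent of $Y_2$, and its mean is the law of $X_1$. Its marginal on $\mathcal S$ has no more atoms than there are particles. Therefore $\hat\mu(\mathcal H)=0$ outside an event of probability $e^{-ch}$.

Given the data and the particle system at time 1, the mean of $\hat p(Y_{1:2})$ is $\hat\mu(p(Y_2\mid\cdot))$. Hence

$$\mathbb E\Big[\frac{\hat p(Y_{1:2})}{p(Y_{1:2})}\,1\{\hat\mu(\mathcal H)=0\}\Big]\le\mathbb E\,\frac{\hat\mu\big(1_{\mathcal H^c}\,p(Y_2\mid\cdot)\big)}{p(Y_2)}=\mathbb P(X_1\notin\mathcal H)\le e^{-2ch}.$$

Markov's inequality completes the proof. ∎

This argument uses only unbiasedness, the number of atoms, and the independence of $\hat\mu$ from $Y_2$. It therefore also covers any proposals of full support that use only the observations received so far. Treating several sites as one block amounts to taking $m_v=1$ at all but the first of them, and is covered too. The theorem concerns this family of hierarchies, and makes no claim about other algorithms.

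### 4.3 Likelihood Estimates for Particle Markov Chain Monte Carlo

Particle marginal Metropolis–Hastings requires a nonnegative unbiased likelihood estimate [Andrieu et al., 2010]. Under (A1) and (A2), taking $N=n$ in Theorem 1(b) provides one with relative variance at most $e^C-1$, at total cost $O(n^2dM^{h-1})$. The dependence on $n$ is the same as in the fixed-dimensional bound of Cérou et al. [2011].

## 5. EXAMPLE

Consider $d$ sites on a line with nearest-neighbour dynamics, so that $\mathcal G$ joins sites at distance at most two. Deleting two adjacent middle sites separates the rest into halves. Recursing gives an elimination tree with $h\le2\log_2d+1$.

Under (A1) and (A2), the filter on this tree estimates any bounded function of the whole state with error $O(\log d/\sqrt N)$, at all times. Its cost per time unit is

$$O\big(N\,d^{\,1+2\log_2M}\big).$$

By contrast, the proof of Theorem 2 with $\mathcal S=\mathcal V$ shows that a standard particle filter can need $e^{cd}$ particles to estimate the likelihood of a model in this class, already at time 2.

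More generally, graphs of treewidth $w$ have tree-depth $O(w\log d)$ [Bodlaender et al., 1995]. The cost is thus polynomial in $d$ on rings, on strips of fixed width and on trees of bounded degree. On a square grid, nested dissection gives $h=O(\sqrt d)$, and the cost is $N\exp O(\sqrt d)$.

The value of $M_0$ produced by our proof is far too large for practical use. How small $M$ can be in a given model remains open.
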